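# Observing a random queue changes the scaling law for hiding bottleneck units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many fast passengers are needed to hide the slow ones when the two types are assigned after a random boarding queue has been observed. Passengers are infinitely thin, the $N$ pairs of queue position and row are independent and uniform, and a slow passenger takes $T$ times as long as a fast one. Fix $T>1$ and $0<c\le1$, and let $N\to\infty$. To keep the boarding time within a factor $c+(1-c)T$ of the all-fast time, an expected fraction of fast passengers of order $c^{5/2}(1-1/T)^{3/2}$ is necessary and sufficient. Every Minkowski lens needs a fraction of at least $\frac12c^2(1-1/T)^{1/2}$. For $T=2$, an expected fraction of at least 40.5% can be slow with the boarding time exactly unchanged. The known lens hides 26.5%, and no lens can exceed 38.2%.

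---

***Introduction.—*** The causal order of two-dimensional spacetime describes who waits for whom when passengers board an airplane [1]. The boarding time becomes a proper time, and slow passengers act as a medium with a higher index of refraction [2]. Bachmat, Erland, Frette and Kaupužs [3] used this to construct a *lens*. This is a region in the diagram of queue positions and rows that is reserved for fast passengers, and outside which slow passengers cause no delay to leading order. If the slow passengers take twice as long, they may make up 26.5% of the queue. Those authors observed that no part of their lens can be given up, and conjectured that its area is minimal.

A lens is drawn before the queue is known. In this Letter we keep the same random queue, but choose the places of the slow passengers after seeing it. We find the best possible result up to absolute constants, for both the critical and the subcritical targets of Ref. [3]. Both scaling exponents differ from those of a lens.

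The mechanism can be anticipated heuristically. Let slow passengers take time $1+\epsilon$. A chain of $\ell$ of them accumulates a delay $\epsilon\ell$, while competing chains of that length differ by random amounts of order $\ell^{1/3}$. The two balance at $\ell=\epsilon^{-3/2}$, and longest chains of this length run a distance $\ell^{2/3}=1/\epsilon$ apart. Thus only a fraction of order $\epsilon$ of the passengers inside a lens should need to be fast.

For an arbitrary partial order, our question is a time–cost trade-off problem from project planning [4]. For the random queue, the closest earlier results are Greene's theorem [5] and the limit shape of random Young diagrams [6,7]. They solve the case where fast passengers take no time, and they give our lower bound.

The main work is the matching construction. It uses a comparison of geodesics with random walks that Balázs, Busani and Seppäläinen [8] employed to bound the density of points on long geodesics (see also Ref. [9]). Here we need the sharp density for chains that are only nearly optimal, with a tolerance that grows along the chain. This requires control of all scales at once.

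***Boarding process.—*** We use the model of Ref. [3], with infinitely thin passengers. The queue consists of $N$ independent uniform points $(q,r)$ in the unit square, called *slots*. Here $q$ is the queue position and $r$ the row. A slot $v$ blocks $v'$, written $v\prec v'$, if both of its coordinates are smaller.

A set $F$ of slots is given to fast passengers, with aisle-clearing time 1. The remaining passengers take time $T>1$. The boarding time $X_N(F)$ is the largest total time along a blocking chain, and $X_N$ is its value when everyone is fast. Only the types are chosen. If the slots could also be rearranged, strict back-to-front order would remove all blocking.

The lenses of Ref. [3] multiply the asymptotic boarding time by $c+(1-c)T$, where $0<c\le1$. The case $c=1$ is called critical. With $\delta=1-1/T$, this factor equals $T(1-c\delta)$. Define

$$M_N(T,c)=\min\{|F|:\ X_N(F)\le T(1-c\delta)X_N\}.\tag{1}$$

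For $c=1$ the boarding time must equal $X_N$ exactly, in every realization.

**Theorem 1.** *There is an absolute constant $C$ such that, for all fixed $T>1$ and $0<c\le1$,*

$$\frac{c^{5/2}\delta^{3/2}}{C}\le\liminf_{N\to\infty}\frac{\mathbb EM_N}{N}\le\limsup_{N\to\infty}\frac{\mathbb EM_N}{N}\le Cc^{5/2}\delta^{3/2}.\tag{2}$$

**Theorem 2.** *For $T=2$ and $c=1$, the expected hidden fraction $1-\mathbb EM_N/N$ lies between $0.405$ and $0.76$ for all sufficiently large $N$.*

For comparison, let $\Lambda$ be a Borel subset of the square, with metric $dq\,dr$ inside and $T^2dq\,dr$ outside. Call $\Lambda$ a *lens for $(T,c)$* if every increasing polygon from $\mathbf 0=(0,0)$ to $\mathbf 1=(1,1)$ has proper time at most $T(1-c\delta)$.

**Proposition 3.** *Every lens for $(T,c)$ has area at least $\frac12c^2\delta^{1/2}$. Every lens for $(2,1)$ has area at least $\pi/4-1/6>0.618$.*

Throughout, $\epsilon=T-1$, and $C$ is an absolute constant that may change from line to line. For $p\le p'$, let $L(p,p')$ be the size of the longest chain in the rectangle $(p_1,p_1']\times(p_2,p_2']$. This function is superadditive. For $N$ uniform points, $L(p,p')/(2\sqrt N)$ tends in probability to the square root of the rectangle's area [6,7]. By monotonicity, the convergence is uniform in the corners.

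***Greedy construction.—*** We first treat $c=1$. Start with everyone fast, and visit the slots from the back of the queue to the front. Make the visited slot slow if the boarding time remains $X_N$. Let $F$ be the final set of fast slots. We may assume $\epsilon\le1/9$, since otherwise $|F|\le N$ already gives the upper bound in Eq. (2).

Suppose $v\in F$, and let $L$ count slots other than $v$. When $v$ was visited, all slots blocking it were still fast. Hence there was a chain $v=v_0\prec v_1\prec\dots\prec v_m$, with current times $\omega_i\le T$, such that

$$L(\mathbf 0,v)+T+\sum_{i\ge1}\omega_i>X_N.$$

Let $\gamma$ be the polygon through $v_0,\dots,v_m,\mathbf 1$. For $p\in\gamma$, let $j$ be the last index with $v_j\le p$. The current boarding time was $X_N$, so $L(\mathbf 0,p)+\sum_{i>j}\omega_i\le X_N$. Subtracting, and using $j\le L(v,p)$, gives

$$L(\mathbf 0,p)-L(\mathbf 0,v)\le T+TL(v,p)\qquad(p\in\gamma).\tag{3}$$

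Condition on a tagged slot being at $v=(q,r)$, and take $p=\mathbf 1$. Since

$$\sqrt{qr}+\sqrt{(1-q)(1-r)}\le1-\tfrac12(q-r)^2,$$

the probability that $v\in F$ tends to zero unless $|q-r|\le\sqrt{2\epsilon}$. This band accounts for a factor $\epsilon^{1/2}$. The remaining factor $\epsilon$ comes from points $p$ close to $v$.

***Local limit.—*** Let $\Pi$ be a Poisson process of unit intensity in the plane, and let $L$ now count points of $\Pi$. A real number $x$ also denotes the point $(x,0)$. We use three known facts.

**(B1)** [10,11] For fixed $\lambda>0$, the Busemann function

$$G^\lambda(p)=\lim_{n\to\infty}\big[L(p,(n,\lambda^2n))-L(0,(n,\lambda^2n))\big]$$

exists almost surely for all $p$. It satisfies

$$G^\lambda(p)\ge L(p,p')+G^\lambda(p')\qquad(p\le p').\tag{4}$$

From every point there starts a *$\lambda$-ray*: an infinite, strictly increasing polygon of asymptotic slope $\lambda^2$ on which Eq. (4) is an equality for every pair of points.

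**(B2)** [11,12] On the horizontal axis, $G^\lambda(x)-G^\lambda(x')=B^\lambda(x,x']$, where $B^\lambda$ is a Poisson process of rate $\lambda$ determined by the upper half-plane. On the top and right sides of a rectangle, the jumps of $G^\lambda$ form independent Poisson processes of rates $\lambda$ and $1/\lambda$. They are independent of the points inside.

**(B3)** [13, Theorems 1 and 2] Let $D(A,A')$ denote the departures of the stationary single-server queue with arrivals $A$ and service attempts $A'$, run from left to right. If $A_1,A_2,A_3$ are independent Poisson processes with rates $\lambda_1<\lambda_2<\lambda_3$, then $(B^{\lambda_1},B^{\lambda_2},B^{\lambda_3})$ has the law of

$$\big(D(D(A_1,A_2),A_3),\ D(A_2,A_3),\ A_3\big).$$

In particular, $B^\lambda$ increases with $\lambda$. The cited theorems apply because the horizontal increments of the functions $G^\lambda$ form a stationary, spatially ergodic, coupled Hammersley process [11].

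We also use Burke's theorem [14]. In such a queue with Poisson rates $\alpha<\beta$, the departures are Poisson of rate $\alpha$. The queue length at a fixed time is geometric with ratio $\alpha/\beta$ and is independent of earlier departures.

The past enters through the mirror image of $G^1$,

$$W(p)=\lim_{n\to\infty}W_n(p),\qquad W_n(p)=L((-n,-n),p)-L((-n,-n),0).$$

On the horizontal axis, $W$ is a rate-one Poisson counting function determined by the lower half-plane. Thus

$$S^\lambda(x)=W(x)+G^\lambda(x)$$

is a random walk that steps up at rate 1 and down at rate $\lambda$. We write $S=S^1$.

Put $R=\epsilon^{-2}$. Call $z\in\mathbb R$ *exposed* if some increasing curve $\gamma$ from $z$ to the top or right side of $z+[0,R]^2$ satisfies

$$W(x)-W(z)+L(x,p)\le3+TL(z,p)\tag{5}$$

for all $p\in\gamma$ and $z-R\le x\le p_1$. This condition is measurable, as it depends only on the relative order of finitely many coordinates.

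**Proposition 4.** *For $0<\epsilon\le1/9$, the origin is exposed with probability at most $C\epsilon$.*

We first show that this completes the critical case. Fix $(q,r)\in(0,1)^2$. Grow the rectangle $[-n,n(1/q-1)]\times[-n,n(1/r-1)]$ until its boundary meets the $N$th point of $\Pi$. After rescaling, the origin and the $N-1$ interior points form a queue with a tagged slot at $(q,r)$.

Almost surely, $W_n\ge W-1$ on $[-R,R]$ for all large $N$. This follows from monotonicity and convergence on a finite grid that separates the jumps of $W$. For large $N$, Eq. (3) and superadditivity therefore imply Eq. (5) at $z=0$. Integrating over the band and applying Fatou's lemma gives

$$\limsup_{N\to\infty}\frac{\mathbb E|F|}{N}\le2\sqrt{2\epsilon}\;\mathbb P(0\text{ is exposed})\le C\epsilon^{3/2}.\tag{6}$$

This is the upper bound in Eq. (2) for $c=1$. The next two sections prove Proposition 4.

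***Rays and blocking chains.—*** We need two elementary estimates for walks with steps $\pm1$ and jump rates in $[1/2,2]$.

**(R1)** Let $u,K\ge1$. Outside an event of probability $Ce^{-K/C}$, all increments within a given interval of length $u$ differ from their means by at most $K\sqrt u/16$. This is the exponential maximal inequality.

**(R2)** Suppose the down rate $\beta$ exceeds the up rate $\alpha$ by $\eta$. A walk $\xi$ started at zero stays at or below $b\ge0$ for time $u$ with probability at most $2(b+1)\eta+e^{-\eta^2u/8}$.

In (R2), the first term bounds the gambler's-ruin probability of never exceeding $b$. The second bounds the probability of being positive after time $u$, by the martingale $(\beta/\alpha)^{\xi(s)/2}e^{s(\sqrt\beta-\sqrt\alpha)^2}$.

The next lemma is the Poisson version of an estimate of Emrah, Janjigian and Seppäläinen [15]. We follow their argument, which rests on an identity of Rains.

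**Lemma 5.** *Let $1/2\le\lambda\le2$ and $0<\Delta\le t/8$. Outside an event of probability $Ce^{-\Delta^3/(Ct^2)}$, every $\lambda$-ray from a given $x$ reaches height $t$ within distance $\Delta$ of $x+t/\lambda^2$.*

*Proof.* Take $x=0$ and consider $[0,y]\times[0,t]$. Put independent Poisson points at rate $\alpha$ on its top side and at rate $1/\beta$ on its right side. Let $Y_{\alpha,\beta}$ be the maximum, over $p$ on these sides, of $L(0,p)$ plus the number of boundary points between $p$ and $(y,t)$.

By (B1) and (B2), we can realize $Y_{\beta,\beta}$ as $G^\beta(0)-G^\beta(y,t)$. Subtracting the number of top points leaves a Poisson variable of mean $t/\beta$. Changing the top rate from $\beta$ to $\alpha$ therefore gives

$$\mathbb E(\beta/\alpha)^{Y_{\alpha,\beta}}=\exp[(\beta-\alpha)y+t/\alpha-t/\beta].\tag{7}$$

Set $y=t/\lambda^2-\Delta$ and define $\rho>1$ by $t=\lambda^2\rho^3y$. If a ray leaves through the top, then $Y_{\lambda,\lambda}$ is attained there. This remains true when top points are added and right points are deleted. In the monotone coupling, we then have $Y_{\lambda\rho,\lambda\rho^2}=Y_{\lambda\rho,\lambda}$. By Cauchy–Schwarz and Eq. (7), the square of the probability of this event is at most

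$$\mathbb E\rho^{Y_{\lambda\rho,\lambda\rho^2}}\;\mathbb E\rho^{-Y_{\lambda\rho,\lambda}}=e^{-\lambda y(\rho-1)^3}\le e^{-\Delta^3/(Ct^2)}.$$

Exchanging the axes bounds the opposite deviation. ∎

**Lemma 6.** *Let $w\le1/\epsilon$, $1\le K\le\sqrt w/100$ and $\theta=K/\sqrt w$. Outside an event of probability $Ce^{-K/C}$, every exposed $z\in[-w/2,w/2]$ satisfies*

$$\begin{aligned}S^{1+\theta}(x)-S^{1+\theta}(z)&\le3+5\epsilon w^{3/2}&&(z\le x\le w),\\ S^{1-\theta}(x)-S^{1-\theta}(z)&\le3+5\epsilon w^{3/2}&&(-w\le x\le z).\end{aligned}$$

*Proof.* Suppose the curve $\gamma$ of an exposed $z$ meets a $\lambda$-ray from $x\ge z-R$ at $p$. Then $G^\lambda(x)-G^\lambda(z)\le L(x,p)-L(z,p)$ by (B1). Adding Eq. (5) gives

$$S^\lambda(x)-S^\lambda(z)\le3+\epsilon L(z,p).\tag{8}$$

We may assume $K>128$. Put $t=w^{3/2}$ and $\mathcal R=[-w,2t]\times[0,t]$, and note that $\theta t=Kw$. The following statements hold outside an event of probability $Ce^{-K/C}$.

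1. No chain in $\mathcal R$ has more than $5t$ points. Indeed, the expected number of chains of size $k=\lceil5t\rceil$ is at most $(3t^2)^k/k!^2\le(3e^2/25)^k$.
2. For $u\in\{\pm\theta/4,\pm\theta\}$, the $(1+u)$-rays from $\pm w$ reach height $t$ within $\theta t/4$ of $t-2ut$. Use Lemma 5 with $\Delta=\theta t/10$, and $|(1+u)^{-2}-1+2u|\le4u^2$.
3. For all $|z|\le w/2$, both $S^{1-\theta/4}(w)-S^{1-\theta/4}(z)$ and $S^{1+\theta/4}(-w)-S^{1+\theta/4}(z)$ exceed $8\sqrt w$. Their means are at least $K\sqrt w/8$, so (R1) applies.

Since $R\ge3t$, the curve $\gamma$ reaches the top or right side of $\mathcal R$. Stop it there. By statement 1, the right side of Eq. (8) is at most $3+5\epsilon t\le8\sqrt w$. By statement 3, $\gamma$ meets neither a $(1-\theta/4)$-ray from $w$ nor a $(1+\theta/4)$-ray from $-w$. It is trapped between them, so it reaches height $t$ within $\theta t$ of $t$.

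Now let $z\le x\le w$. Follow a $(1+\theta)$-ray from $x$, switching to one from $w$ if they meet. By superadditivity, the result is again a ray. By statement 2, it reaches height $t$ to the left of $t-\theta t$. It must therefore meet $\gamma$, and Eq. (8) gives the first inequality. The second follows in the same way, using a $(1-\theta)$-ray from $-w$. ∎

***Density of exposed points.—*** Lemma 6 involves different walks at different scales. We next replace them by the single walk $S$. It is essential that the exponent in the following error bound exceeds one.

**Lemma 7.** *Let $1\le d\le1/\epsilon$, $\kappa=\epsilon d$ and $K=\kappa^{-1/100}$. Let $\mathcal V_d$ be the event that some exposed $z\in[0,d]$ and some $x$ with $|x-z|\le d$ satisfy*

$$S(x)-S(z)>3+\frac{\sqrt d}{2K}.$$

*Then $\mathbb P(\mathcal V_d)\le C\kappa^{1.03}$.*

*Proof.* We may assume that $\kappa$ is smaller than a suitable absolute constant. Define two larger scales by

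$$5\epsilon w^{3/2}=\frac{\sqrt d}{2K},\qquad\epsilon w'^{3/2}=\sqrt w.$$

Then $\epsilon w\le\kappa^{1/3}$ and $\epsilon w'\le1$, and

$$(d/w)^{3/2}=10K\kappa,\qquad(w/w')^{1/2}\le\kappa^{1/9}.\tag{9}$$

Both $K\sqrt{d/w}$ and $K\sqrt{w/w'}$ tend to zero with $\kappa$. Thus Lemma 6 applies at both scales, with $\theta=K/\sqrt w$ and $\theta'=K/\sqrt{w'}$. Represent $(B^{1-\theta},B^{1+\theta'},B^{1+\theta})$ by $A_1,A_2,A_3$ as in (B3), independently of $W$ on the axis.

Outside an event of probability $Ce^{-K/C}$, the conclusions of Lemma 6 hold at both scales, and so do the following.

- The walks $S^{1\pm\theta}$ oscillate by at most $K\sqrt d$ on $[-d,2d]$, by (R1).
- The walk $S^{1+\theta'}$ oscillates by at most $K\sqrt w$ on $[0,w]$, by (R1).
- The queue with arrivals $A_2$ and services $A_3$ holds at most $K\sqrt w$ customers at $w$, since its geometric ratio is at most $1-\theta/4$.

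Under these conditions, $\mathcal V_d$ implies four events:

$$\begin{aligned}
\mathcal E_-:\quad&S^{1-\theta}(x)-S^{1-\theta}(-d)\le2K\sqrt d&&(-w\le x\le-d),\\
\mathcal E_0:\quad&B^{1+\theta}(-d,2d]>B^{1-\theta}(-d,2d],\\
\mathcal E_+:\quad&S^{1+\theta}(x)-S^{1+\theta}(2d)\le2K\sqrt d&&(2d\le x\le w),\\
\mathcal E':\quad&W(x)-W(w)-A_2(w,x]\le3K\sqrt w&&(w\le x\le w').
\end{aligned}$$

The events $\mathcal E_\pm$ follow from Lemma 6 at scale $w$ and the first oscillation bound. If $\mathcal E_0$ failed, then $S$ and $S^{1\pm\theta}$ would have the same increments on $[-d,2d]$, and Lemma 6 would contradict $\mathcal V_d$. For $\mathcal E'$, Lemma 6 at scale $w'$ and the second oscillation bound give

$$W(x)-W(w)-B^{1+\theta'}(w,x]\le2K\sqrt w.$$

The departures $B^{1+\theta'}(w,x]$ exceed the arrivals $A_2(w,x]$ by at most the queue length at $w$, so $\mathcal E'$ follows.

The four events are independent. To see this, put $A=D(A_1,A_2)$, a Poisson process independent of $A_3$. Let $Q$ be the length at $-d$ of the queue with arrivals $A$ and services $A_3$. The event $\mathcal E_-$ depends on $W$ and the departures of this queue before $-d$. The event $\mathcal E_0$ depends on $Q$ and the later points of $A$ and $A_3$. These two events are independent by Burke's theorem. Both are determined by $W,A_1,A_2,A_3$ on $(-\infty,2d]$, whereas $\mathcal E_+$ and $\mathcal E'$ use only the increments of these processes on $(2d,w]$ and $(w,w']$, respectively.

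The event $\mathcal E_0$ requires an unused service, and hence

$$Q<\max_{-d\le x\le2d}\big(A_3(-d,x]-A(-d,x]\big).$$

This maximum is independent of $Q$ and has mean at most $C\sqrt d$. Each value of $Q$ has probability at most $2\theta$. Thus $\mathbb P(\mathcal E_0)\le CK\sqrt{d/w}$. By (R2),

$$\mathbb P(\mathcal E_\pm)\le CK^2\sqrt{d/w}+e^{-K^2/16},\qquad\mathbb P(\mathcal E')\le CK^2\sqrt{w/w'}+e^{-K^2/16}.$$

Multiplying and using Eq. (9), we obtain

$$\mathbb P(\mathcal V_d)\le CK^8\kappa^{10/9}+Ce^{-K/C}\le C\kappa^{1.03}.\qquad∎$$

Now put $\phi(u)=4+\sqrt u\,(\epsilon u)^{1/100}$. Call $z$ a *$d$-peak* if $S(x)-S(z)\le\phi(|x-z|)$ whenever $|x-z|\le d$.

**Lemma 8.** *Let $1\le d\le1/\epsilon$. The origin is a $d$-peak with probability at most $C/d$. The Lebesgue measure $Z_d$ of the $d$-peaks in $[0,d]$ satisfies $\mathbb EZ_d^{100}\le C$.*

*Proof.* Let $\tau=\inf\{x\ge0:S(x)>\phi(x)\}$ and $\Psi(u)=\mathbb P(\tau>u)$. Writing $S(u)^-=\max\{-S(u),0\}$, optional stopping gives

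$$\mathbb E[S(u)^-;\tau>u]\le1+\mathbb E\phi(\tau\wedge u)=5+\int_0^u\phi'(x)\Psi(x)\,dx.$$

Both $S(u)^-$ and the indicator of $\{\tau>u\}$ decrease when up steps are added and increase when down steps are added. By the Harris inequality for Poisson processes [16], the left side is at least $\Psi(u)\,\mathbb ES(u)^-$. For $u\ge1$, this is at least $\sqrt u\,\Psi(u)/C$. Hence $f(u)=\sqrt u\,\Psi(u)$ satisfies

$$f(u)\le C+C\int_0^u\frac{\phi'(x)}{\sqrt x}f(x)\,dx,$$

which also holds trivially for $u<1$. Since $\int_0^{1/\epsilon}\phi'(x)x^{-1/2}dx=51$, Grönwall's inequality gives $\Psi(u)\le C(1+u)^{-1/2}$ for $u\le1/\epsilon$. The origin is a $d$-peak with probability $\Psi(d)^2$, which proves the first claim.

Suppose that $z_1<\dots<z_{100}$ in $[0,d]$ are all $d$-peaks. The conditions to the left of $z_1$ and to the right of $z_{100}$ have joint probability $\Psi(d)^2$. Consider a gap of length $g$ between consecutive points. On its first and last thirds, the walk must obey the barrier from the adjacent endpoint. Given these thirds, the increment on the middle third must lie in an interval of length $2\phi(g)$, and each value has probability at most $C(1+g)^{-1/2}$. The gap therefore contributes a factor at most

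$$C\Psi(g/3)^2\phi(g)(1+g)^{-1/2}\le C\phi(g)(1+g)^{-3/2}.$$

The integral of this bound over $0\le g\le1/\epsilon$ is at most $C$. Different gaps involve independent increments. Integrating over $z_1$ and the 99 gaps gives $\mathbb EZ_d^{100}\le Cd\,\Psi(d)^2\le C$. ∎

*Proof of Proposition 4.* Let $d_*$ be the largest power of two not exceeding $1/\epsilon$. The origin is a $d_*$-peak with probability at most $C\epsilon$.

If an exposed point is not a $d_*$-peak, define its *scale* as the smallest $d\in\{1,2,4,\dots,d_*\}$ for which it is not a $d$-peak. Let $P_d$ be the probability that the origin is exposed and has scale $d$.

A point of scale $d$ in $[0,d]$ forces $\mathcal V_d$. For $d=1$, this follows from $\phi\ge4$. For $d\ge2$, the barrier is broken at a distance greater than $d/2$, and $\phi(d/2)\ge3+\sqrt d/(2K)$.

For $d\ge2$, the points of scale $d$ are $(d/2)$-peaks, so their measure in $[0,d]$ is at most the sum of two copies of $Z_{d/2}$. For $d=1$, the measure is at most one. Translation invariance, Hölder's inequality and Lemmas 7 and 8 give

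$$dP_d\le C\,\mathbb P(\mathcal V_d)^{0.99}\le C(\epsilon d)^{1.01}.$$

Summing over powers of two, $\sum_dP_d\le C\epsilon\sum_d(\epsilon d)^{0.01}\le C\epsilon$. ∎

***Subcritical assignments.—*** A *schedule* assigns an interval $[a_v,b_v]$ to each slot, with $b_v\le a_{v'}$ whenever $v\prec v'$. The boarding time is at most $H$ exactly when some schedule inside $[0,H]$ gives each passenger an interval at least as long as the aisle-clearing time.

For $c\ge1/4$, the upper bound in Eq. (2) follows from $M_N(T,c)\le M_N(T,1)$. For $c<1/4$, put

$$m=\lceil1/\delta\rceil,\qquad\delta'=2c\delta,\qquad T'=1/(1-\delta').$$

Then $\delta'<\delta/2\le1/m\le\delta$. Take an optimal fast set $F'$ for $(T',1)$ and divide all times by $T'$. This gives a schedule in $[0,(1-\delta')X_N]$ whose intervals have length $1-\delta'$ on $F'$ and length 1 elsewhere.

We use the standard device of rounding with a common random shift. Apply the nondecreasing map $s\mapsto\lfloor ms+U\rfloor/m$ to all endpoints, with $U$ uniform on $[0,1)$. The result is a schedule, and intervals of length 1 keep their length. An interval of length $1-\delta'$ acquires length $1-1/m$ with probability $m\delta'\le4c$, and length 1 otherwise.

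Let $F$ consist of the slots whose new intervals have length $1-1/m$. Since $1-1/m\ge1/T$, multiplying the schedule by $T$ gives

$$X_N(F)\le T[(1-2c\delta)X_N+\delta].$$

This is at most $T(1-c\delta)X_N$ when $X_N\ge1/c$, an event whose probability tends to one. On that event, $M_N(T,c)\le4cM_N(T',1)$. The critical bound for $T'$ now proves the upper bound in Theorem 1.

***Maximal number of slow passengers.—*** Let $\ell_1\ge\ell_2\ge\cdots$ be the row lengths of the Robinson–Schensted diagram of the queue, so that $\ell_1=X_N$. By Greene's theorem [5], for every $k$ there are $k$ disjoint chains containing $\ell_1+\dots+\ell_k$ slots. Their total time is at least $T(\ell_1+\dots+\ell_k)-T\delta|F|$. If $F$ is admissible in Eq. (1), this total is at most $kT(1-c\delta)X_N$. Optimizing over $k$ gives

$$\delta M_N\ge\sum_i\big[\ell_i-(1-c\delta)X_N\big]_+.$$

After scaling by $\sqrt N$, the diagram converges in probability to the shape bounded by

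$$x(\alpha)=\frac2\pi(\sin\alpha-\alpha\cos\alpha),\qquad y(\alpha)=x(\alpha)+2\cos\alpha\qquad(0\le\alpha\le\pi),$$

where $x$ is the row number and $y$ the row length [6,7]. Also $X_N/\sqrt N\to2$. If $y(\alpha_*)=2(1-c\delta)$, it follows that

$$\liminf_{N\to\infty}\frac{\mathbb EM_N}N\ge\frac1\delta\int_0^{\alpha_*}x(\alpha)\,|y'(\alpha)|\,d\alpha.\tag{10}$$

The integral is a positive continuous function of $c\delta\in(0,1]$. For small $\alpha$, we have $x\sim2\alpha^3/(3\pi)$ and $2-y\sim\alpha^2$. Hence the integral is asymptotic to $\frac{16\sqrt2}{15\pi}(c\delta)^{5/2}$ as $c\delta\to0$. This completes the proof of Theorem 1.

For $T=2$ and $c=1$, we have $\alpha_*\approx1.236$, and the right side of Eq. (10) is $0.246\ldots$. This gives the upper bound in Theorem 2. For its lower bound we combine three schedules. Let $h(v)$ be the size of the longest chain ending at $v$.

- The *early* schedule has $a_v=h(v)-1$. The interval has length 2 if $h(v)<X_N$ and $v$ blocks no slot of height $h(v)+1$. Otherwise it has length 1.
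- The *late* schedule is constructed in the same way for the reversed order, with time running backwards from $X_N$.
- In the *middle* schedule, all intervals have length 2, and
$$a_v=\sqrt N+2\sup_{p\prec v}\big[\sqrt N(p_1+p_2-1)+L(p,v)\big].$$
Here $p$ ranges over the unit square, and $v$ itself is not counted. Appending $v$ to a chain shows that $a_{v'}\ge a_v+2$ when $v\prec v'$.

For each slot, take the median of the three starting times and the median of the three finishing times. The median is monotone and commutes with adding a constant. We therefore obtain a schedule with all lengths at least 1. It lies in $[0,X_N]$, because the early and late schedules do. Make a slot slow whenever its interval has length at least 2.

For a slot at $(q,r)$, the early, middle and late starting times, divided by $2\sqrt N$, tend in probability to

$$\sqrt{qr},\qquad q+r-\tfrac12,\qquad1-\sqrt{(1-q)(1-r)}.$$

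The middle limit uses $2\sqrt{ab}\le a+b$. These limits are distinct almost everywhere, so with probability tending to one the slot inherits the interval of the schedule with the median limit. The middle schedule is selected on a region of area

$$\mathcal A=2\int_{1/2}^1\Big[s-\sqrt{(1-s)(3s-1)}\Big]ds=\frac23-\frac{2\sqrt3\,\pi}{27}\approx0.2636.$$

This is the region cut out by the Descartes curve of Ref. [3], without the welded part.

Elsewhere, by symmetry, it suffices to consider the early schedule. Use the local coupling that led to Eq. (6). Let $\xi$ and $\zeta$ be the positions of the second jumps of $W$ on the positive horizontal and vertical axes. By (B2), they are independent with density $xe^{-x}$, and are independent of $\Pi$ in the open quadrant.

If $[0,\xi]\times[0,\zeta]$ contains no point of $\Pi$, neither does a slightly larger rectangle. For large $N$, every slot blocked by the tagged slot $v$ is then preceded by a chain of size $h(v)+1$, and so has height at least $h(v)+2$. Thus the early interval has length 2 with asymptotic probability at least

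$$p_0=\mathbb Ee^{-\xi\zeta}=\int_0^\infty\frac{xe^{-x}}{(1+x)^2}\,dx\approx0.1927.$$

The expected slow fraction is asymptotically at least $\mathcal A+(1-\mathcal A)p_0\approx0.4055$. This proves Theorem 2.

***Comparison with lenses.—*** It remains to prove Proposition 3. Use the coordinates $\big(\frac{q+r}2,\frac{q-r}2\big)$, call the first one $u$, and put $s=c/4$. For $|y|<s$, consider the polygon through $(0,0)$, $(s,y)$, $(1-s,y)$ and $(1,0)$. With $k=\sqrt{s^2-y^2}$, its unscaled proper time is $1-2(s-k)$. The lens condition forces at least $c-2(s-k)/\delta$ of this proper time to be spent in $\Lambda$.

These polygons are disjoint apart from their endpoints. Let $d\sigma$ be unscaled proper time along them. On the middle segment, $dq\,dr=2\,d\sigma\,dy$. On the first segment, $dq\,dr=2(u/k)\,d\sigma\,dy$, where $d\sigma=(k/s)\,du$. The total shortfall of the factor $u/k$ below one is

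$$\int_0^k\Big(1-\frac uk\Big)\frac ks\,du=\frac{k^2}{2s}.$$

The last segment has the same shortfall. Consequently,

$$\operatorname{area}(\Lambda)\ge2\int_{-s}^{s}\Big[c-\frac{2(s-k)}\delta-\frac{k^2}s\Big]_+dy.\tag{11}$$

For $T=2$ and $c=1$, the right side is $\pi/4-1/6$. In general, $s-k\le y^2/s$ and $k\le s$, so the integrand is at least $3c/4-8y^2/(c\delta)$. Integrating over $|y|\le c\sqrt\delta/4$ gives an area of at least $\frac7{12}c^2\sqrt\delta$. This proves Proposition 3.

Together with Theorem 1, this shows that observing the queue reduces the required fraction of fast passengers to at most $C\sqrt c\,(1-1/T)$ times the area of any lens.

***Extensions and further applications.—*** The results above hold for fixed $T$ and $c$ as $N\to\infty$, and the constant in Theorem 1 has not been optimized. We have not shown that $\mathbb EM_N/N$ converges, nor closed the gap in Theorem 2. Other open questions concern the regime where $T-1$ shrinks with $N$, passengers of positive thickness, and higher-dimensional spacetimes, where the queue representation (B3) is not available.

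---

[1] E. Bachmat, D. Berend, L. Sapir, S. Skiena, and N. Stolyarov, Analysis of aeroplane boarding via spacetime geometry and random matrix theory, J. Phys. A **39**, L453 (2006).

[2] S. Erland, J. Kaupužs, V. Frette, R. Pugatch, and E. Bachmat, Lorentzian-geometry-based analysis of airplane boarding policies highlights "slow passengers first" as better, Phys. Rev. E **100**, 062313 (2019).

[3] E. Bachmat, S. Erland, V. Frette, and J. Kaupužs, Lenses in Minkowski space optimize queues by hiding bottleneck units, arXiv:2306.08307.

[4] D. R. Fulkerson, A network flow computation for project cost curves, Manage. Sci. **7**, 167 (1961).

[5] C. Greene, An extension of Schensted's theorem, Adv. Math. **14**, 254 (1974).

[6] A. M. Vershik and S. V. Kerov, Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tables, Sov. Math. Dokl. **18**, 527 (1977).

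[7] B. F. Logan and L. A. Shepp, A variational problem for random Young tableaux, Adv. Math. **26**, 206 (1977).

[8] M. Balázs, O. Busani, and T. Seppäläinen, Non-existence of bi-infinite geodesics in the exponential corner growth model, Forum Math. Sigma **8**, e46 (2020).

[9] R. Basu, C. Hoffman, and A. Sly, Nonexistence of bigeodesics in planar exponential last passage percolation, Commun. Math. Phys. **389**, 1 (2022).

[10] M. V. Wüthrich, Asymptotic behaviour of semi-infinite geodesics for maximal increasing subsequences in the plane, in *In and Out of Equilibrium* (Birkhäuser, 2002), p. 205.

[11] E. Cator and L. P. R. Pimentel, Busemann functions and equilibrium measures in last passage percolation models, Probab. Theory Relat. Fields **154**, 89 (2012).

[12] E. Cator and P. Groeneboom, Hammersley's process with sources and sinks, Ann. Probab. **33**, 879 (2005).

[13] P. A. Ferrari and J. B. Martin, Multiclass Hammersley–Aldous–Diaconis process and multiclass-customer queues, Ann. Inst. H. Poincaré Probab. Stat. **45**, 250 (2009); theorem numbers refer to arXiv:0707.4202.

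[14] P. J. Burke, The output of a queuing system, Oper. Res. **4**, 699 (1956).

[15] E. Emrah, C. Janjigian, and T. Seppäläinen, Right-tail moderate deviations in the exponential last-passage percolation, arXiv:2004.04285.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 20.
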